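\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Prob}[1]{\mathbb{P}\left({#1}\right)}
\newcommand{\Expect}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\Var}[1]{\mathsf{Var}\left[{#1}\right]}
\newcommand{\Po}{\mathsf{Po}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\Qhat}{\widehat{Q}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\mv}{\mathbf{m}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\plg}{(\log\Omega)^{C}}

\title{Outlier-proof, unbiased likelihood estimation for reaction networks via a positive cluster expansion}
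\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
In a reaction network whose populations are of order $\Omega$, an outlying observation or a poor parameter value makes the likelihood exponentially small in $\Omega$. An alive particle filter then needs exponentially many simulations, and exact methods based on the rate matrix cost a power of $\Omega$. We construct a non-negative, unbiased estimator of the likelihood of exact observations whose expected cost is polylogarithmic in $\Omega$, and which never exceeds the likelihood by more than a polylogarithmic factor. The guarantee holds however unlikely the data are, provided that the rate constants and the initial and observed concentrations are bounded away from zero and infinity. It covers every mass-action network that satisfies a standard growth condition, with full observations or, under one further condition, partial observations. The same construction gives exact, independent draws from the parameter posterior at polylogarithmic cost, with no need for a starting value. Without the lower bound on the concentrations, the estimation problem is PSPACE-hard.
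\end{abstract}

\section{Introduction}
\label{sec.intro}

Consider a network of $r$ reactions between $d$ species. Reaction $i$ consumes the molecules $\alpha_i\in\bN^d$ and produces $\beta_i\in\bN^d$, so the $i$th column of the stoichiometry matrix, $S$, is $S_i=\beta_i-\alpha_i$. In a system of size $\Omega\in\bN$, the mass-action hazards are
\[
h_i(x)=\theta_i\,\Omega^{1-|\alpha_i|}\prod_{j=1}^d x_j(x_j-1)\cdots(x_j-\alpha_{ij}+1),
\qquad h_0(x)=\sum_{i=1}^r h_i(x).
\]
If $N_t\in\bN^r$ counts the reactions up to time $t$, then $X_t=x_0+SN_t$ is a Markov jump process (MJP). The initial state, $x_0$, is known, and a fixed subset of the species is observed without error at times $1,\dots,T$. We denote the observations by $y_{1:T}$ and the likelihood by $p=P(y_{1:T}|\theta)$. Any non-negative, unbiased estimator of $p$ permits exact inference through pseudo-marginal Metropolis--Hastings \citep[PMMH,][]{AR2009}, which is efficient only if the estimator is accurate \emph{relative to} $p$.

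The difficulty is that $p$ is exponentially small in $\Omega$ whenever the observed concentrations differ by a fixed amount from the solution of the rate equations. In a pure death process with $x_0=\Omega$ and $y_1=\Omega/2$, this happens for every $\theta\ne\log 2$. It is the usual situation during burn-in and, if there is an outlier or the model is wrong, it can be the situation for every $\theta$. Simulating faster does little to help, since it is the number of simulations that is exponential. An approximation to the law of $X$ with an additive error of $\Omega^{-100}$ does not help either. We ask whether the cost of exact inference needs to depend on how unlikely the data are.

\textbf{Notation and cost}. For a vector, $|\cdot|$ is the $\ell_1$ norm; powers and factorials of vectors are products over the components, with $0^0=1$. Distances are in the maximum norm, $e_i$ is a unit vector, $[\xi^n]F$ is the coefficient of $\xi^n$ in $F$, and $\Po(\cdot\,;\mu)$ is the Poisson mass function. We fix $B>1$ and call $(\theta,x_0,y_{1:T})$ \emph{admissible} if every component of $\theta$, $x_0/\Omega$ and $y_{1:T}/\Omega$ lies in $[1/B,B]$. Positive constants $c$ and $C$ may change from line to line. They may depend on the network, the set of observed species, $T$, $B$ and fixed tuning constants, but not on $\Omega$ or on the admissible input. All bounds are for sufficiently large $\Omega$. The \emph{cost} of an algorithm is its number of real arithmetic operations, comparisons, evaluations of $\exp$, $\log$ and the factorial, and uniform or Poisson draws. We only take integer parts of numbers bounded by a power of $\Omega$, so these can be found by bisection.

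\subsection{Existing exact methods and their cost}

The alive particle filter \citep{Alive2015} simulates across each inter-observation interval until $\mathfrak{s}$ particles match the data; if a match has probability $p_t$, this takes $\mathfrak{s}/p_t$ simulations on average. The Frankenfilter of \cite{SGL2026} was designed with outliers and poor parameter values in mind. It caps the number of simulations at $m_+$ and remains unbiased, but under forward simulation it returns zero with probability at least $1-m_+p_t$. Conditioned hazards \citep{GW2015,GS2019} steer particles towards the observation, but they generate every one of the order-$\Omega$ reactions, and we know of no bound on their weights that is uniform over outliers. Tau-leaping avoids generating individual reactions \citep[e.g.,][]{SGL2026,YCS2026} at the price of changing the likelihood.

A second family of methods exponentiates truncated rate matrices \citep{GHS2017,SG2023,BBC2023}. These do not wait for a rare event, but their cost is at least the number of states retained, which is a power of $\Omega$. Exact \emph{unconditioned} simulation is possible at a cost that is a fractional power of $\Omega$ \citep{Ber2020,PD2025}. Finally, WKB expansions \citep[e.g.,][]{DMRH1994} and large deviation principles \citep{ADE2018} describe small probabilities asymptotically, but do not supply unbiased estimators.

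\subsection{Contribution and outline}

We make two assumptions, both of which concern only the stoichiometry.

\textbf{A1}: There is a $v\in(0,\infty)^d$ such that $v^\top S_i\le0$ whenever $|\alpha_i|\ge2$.

\textbf{A2}: There is an $m^+\in\bN^r$ such that $(Sm^+)_j$ is zero for each observed species and positive for each hidden species.

A1 says that only reactions of order zero or one can create mass; it prevents explosion whilst allowing an infinite state space. A2 says that the hidden species can be replenished without a net change in the observed ones. With full observations it always holds, with $m^+=0$.

Under A1 and A2, Theorem \ref{thm.main} provides an unbiased estimator of $p$ that lies between $0$ and $\plg p$ and has an expected cost of at most $\plg$, for \emph{every} admissible input. The cost is therefore polynomial in the number of digits in the data, even though the number of reactions is exponential in that number, and $1/p$ may be doubly exponential. We do not assume that the most likely path is unique or non-degenerate, or that it avoids extinction. There are three ingredients:
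\begin{itemize}
\item an exact representation of the transition probabilities as those of a compound Poisson distribution, which can be tilted towards an unlikely outcome;
\item a proof that, however extreme the data, the conditioned process keeps all of its populations of order $\Omega$;
\item an importance sampler with polylogarithmic weights for sharply peaked lattice sums, whatever the shape of the peaks.
\end{itemize}
Section \ref{sec.est} builds the estimator and states the theorem, and Section \ref{sec.tune} chooses the tuning parameters and completes its proof. Section \ref{sec.cons} gives the exact posterior sampler, examples, and the hardness result for small populations. We close in Section \ref{sec.disc} with the limitations of the results.

\section{The cluster estimator}
\label{sec.est}
We proceed from an algebraic identity, to an estimator for one short window of time (Algorithm \ref{alg.window}), to an estimator of the whole likelihood (Algorithm \ref{alg.full}).

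\subsection{Assembling a large system from small ones}

Let $Q_\delta(a,m):=\Prob{N_\delta=m|X_0=a}$. Fix an integer $w\ge\max(1,|\beta_1|,\dots,|\beta_r|)$, and set $s:=w+\max_i|\alpha_i|$ and
\[
\Lambda(L):=\Omega\sum_{i=1}^r\theta_i(L/\Omega)^{|\alpha_i|}.
\]
We call $n=(a,m)\in\bN^{d+r}$ a \emph{type}. With $\xi=(u,z)$, define the formal power series
\begin{equation}
\label{eqn.F}
F(\xi):=\sum_{a,m}e^{\delta\Lambda(|a|+w|m|)}\,\delta^{-|m|}Q_\delta(a,m)\,\frac{(\Omega u)^a}{a!}\,z^m .
\end{equation}
Its constant term is $1$ and its coefficients are entire functions of $\delta$, so we may write
\[
F=e^{\Omega G},\qquad G(\xi)=\sum_{n}\sum_{k\ge0}c_{n,k}\,\delta^k\xi^n .
\]
The \emph{order} of the $(n,k)$ term is $|m|+k$. Taking the logarithm of a generating function is the classical cluster expansion \citep{Mayer1940}, whose terms usually have both signs. The factor $e^{\delta\Lambda}$, which acts like the addition of null reactions, removes the negative ones.

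\begin{proposition}
\label{prop.cluster}
For any mass-action network:
\begin{enumerate}
\item[(i)] A coefficient $c_{n,k}$ of order $o$ is a homogeneous polynomial in $\theta$ of degree $o$ with non-negative coefficients. It vanishes unless $|a|+w|m|\le s(o+1)$. The terms of order at most $K$ can be computed at a cost polynomial in $K$.
\item[(ii)] The terms with $k=0$ and $|m|\le1$ are $\sum_ju_j+\sum_i\theta_iu^{\alpha_i}z_i$.
\item[(iii)] For each $U\ge1$ there is a $\kappa$, depending only on the network, $B$ and $U$, such that whenever $\max_i\theta_i\le B$,
\[
\sum_{|m|+k=o,~|a|+w|m|\le U\Omega}c_{n,k}\,U^{|a|}\le\kappa^{o+1},\qquad o=0,1,\dots.
\]
\end{enumerate}
\end{proposition}

Proposition \ref{prop.cluster} is proved in Appendix \ref{app.cluster}. Let $G_K=\sum_nc_n\xi^n$ consist of the terms of $G$ of order at most $K\ge1$, and let $Q^K$ be the result of replacing $F$ with $e^{\Omega G_K}$ in \eqref{eqn.F}. Since only non-negative terms have been dropped,
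\begin{equation}
\label{eqn.lower}
0\le Q^K(x,m)\le Q_\delta(x,m).
\end{equation}
We will take $K$ of order $\log\Omega$, so $G_K$ is determined by systems of $\mathcal{O}(\log\Omega)$ molecules.

\subsection{A single window}

Call the $d+r$ types $(e_j,0)$ and $(\alpha_i,e_i)$ \emph{elementary}: they describe an untouched molecule and an isolated reaction. Denote their coefficients in $G_K$ by $c_1,\dots,c_{d+r}$, and call all other types \emph{composite}. The elementary types form a basis of $\bZ^{d+r}$, in which $n=(a,m)$ has coordinates
\[
\nu(n):=\Big(a-\sum_im_i\alpha_i,~m\Big).
\]
Change variables to $\lambda_j=c_ju_j$ and $\lambda_{d+i}=c_{d+i}u^{\alpha_i}z_i$. Then
\[
G_K=\sum_k\lambda_k+R(\lambda),\qquad R:=\sum_{n\text{ composite}}R_n,\qquad R_n(\lambda):=c_n\prod_k(\lambda_k/c_k)^{\nu_k(n)} .
\]
Writing $\nu=\nu(x,m)$, we obtain
\[
Q^K(x,m)=Z\,[\lambda^\nu]e^{\Omega G_K},\qquad
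Z:=x!\,\Omega^{-|x|}\,\delta^{|m|}\,e^{-\delta\Lambda(|x|+w|m|)}\prod_kc_k^{\nu_k}.
\]
Up to a known factor, this is the probability that independent Poisson numbers of clusters add up to $(x,m)$. Algorithm \ref{alg.window} first chooses $\lambda$ so that $(x,m)$ is close to their expected total, as in the saddlepoint method \citep{Daniels1954}. It then draws the composite clusters and solves for the elementary ones, a device that is familiar from the sampling of combinatorial structures \citep{AD2016}.

\begin{algorithm}
\caption{One-window estimator}\label{alg.window}
\begin{algorithmic}[1]
\Procedure{Window}{$x,m$}\Comment{initial state, reaction counts}
\State $\nu\gets\nu(x,m)$; $\lambda\gets\nu/\Omega$.
\State Repeat $K$ times: $\lambda\gets\Psi(\lambda)$, where $\Psi_k(\lambda):=\nu_k/[\Omega\{1+\partial_kR(\lambda)\}]$.
\State Sample $V_n\sim\Po(\Omega R_n(\lambda))$ independently for each composite type; $Y\gets\sum_nV_n\nu(n)$.
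\State \Return $\Qhat=Z\lambda^{-\nu}e^{\Omega\{|\lambda|+R(\lambda)\}}\prod_k\Po(\nu_k-Y_k;\Omega\lambda_k)$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop.unbiased}
If the final $\lambda$ is non-negative, and $\lambda_k>0$ whenever $k\le d$ or $\nu_k>0$, then $\mathbb{E}[\Qhat]=Q^K(x,m)$.
\end{proposition}

\textbf{Proof}: If $\lambda_{d+i}=0$ then $m_i=0$, and the types that involve reaction $i$ contribute neither to $\Qhat$ nor to $Q^K(x,m)$. We discard them, along with that coordinate. Form $Y'$ by adding an independent $\Po(\Omega\lambda_k)$ variable to each $Y_k$. This is a compound Poisson vector, and
\[
\Prob{Y'=\nu}=\lambda^\nu e^{-\Omega\{|\lambda|+R(\lambda)\}}\,[\lambda^\nu]e^{\Omega G_K}.
\]
The product of Poisson probabilities in $\Qhat$ is $\Prob{Y'=\nu|Y}$, and the result follows. $\square$

\subsection{Full or partial exact observations}

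Take $1/\delta$ to be an integer and divide $[0,T]$ into windows of length $\delta$. A \emph{skeleton}, $\mv=(m^1,\dots,m^{T/\delta})$, lists the reaction counts in each window; it determines the states $x^l=x_0+S(m^1+\dots+m^l)$. For $\eta,\epsilon\in(0,1)$, let
\[
\cW(\eta,\epsilon):=[\eta\Omega,\Omega/\eta]^d\times[0,\epsilon\Omega]^r.
\]
Let $\cG$ be the set of real-valued skeletons that reproduce $y_{1:T}$ and have every $(x^{l-1},m^l)$ in $\cW(\eta,\epsilon)$. Let $\cG_0$ comprise the integer skeletons in $\cG$ that have every $(x^{l-1},m^l)$ in $\cW(2\eta,\epsilon/2)$. Choose $M_0$ to exceed $|\mv|$ on $\cG_0$, set $M_j=2^jM_0$, and define
\[
p_{-1}:=\sum_{\mv\in\cG_0}\prod_lQ^K(x^{l-1},m^l),\qquad
p_j:=\Prob{y_{1:T},~|N_T|\le M_j},\quad j\ge0.
\]
By \eqref{eqn.lower}, $p_{-1}\le p_0\le p_1\le\dots\uparrow p$. Algorithm \ref{alg.full} estimates $p_{-1}$ by importance sampling, using a proposal $q$ that is allowed to fail. On rare occasions it also computes one term of the remainder by brute force; this is random truncation, as used by \cite{GHS2017} and \cite{BBC2023}.

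\begin{algorithm}
\caption{Cluster estimator of the likelihood}\label{alg.full}
\begin{algorithmic}[1]
\Procedure{Likelihood}{$\eta,\epsilon,\delta,K,q,M_0,A_0$}
\State $\Phat_1\gets0$; $\Phat_2\gets0$; sample $\mv\sim q$.
\If{$\mv\in\cG_0$}
\State $\Phat_1\gets q(\mv)^{-1}\prod_l$ \Call{Window}{$x^{l-1},m^l$}.\Comment{independent calls}
\EndIf
\State Sample $J$ with $\Prob{J=j}=M_j^{-A_0-1}$ for $j\ge0$, and $J=-1$ otherwise.
\If{$J\ge0$}
\State $\Phat_2\gets M_J^{A_0+1}(p_J-p_{J-1})$.
\EndIf
\State \Return $\Phat=\Phat_1+\Phat_2$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm.main}
Fix a network and a set of observed species that satisfy A1 and A2, and fix $T$ and $B$. There are constants $A$ and $\Omega_0$, and a tuning of Algorithm \ref{alg.full}, such that for all $\Omega\ge\Omega_0$ and all admissible $(\theta,x_0,y_{1:T})$,
\[
\mathbb{E}[\Phat]=P(y_{1:T}|\theta),\qquad
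0\le\Phat\le(\log\Omega)^A\,P(y_{1:T}|\theta)\quad\text{almost surely},
\]
and the expected cost, including that of constructing $G_K$ and $q$, is at most $(\log\Omega)^A$.
\end{theorem}

Theorem \ref{thm.main} is proved in Section \ref{sec.proof}. The window length, $\delta$, does not shrink with $\Omega$, and it introduces no discretisation error. The almost sure bound is of the kind under which PMMH inherits a spectral gap from the idealised chain \citep{AV2015}. It also bounds the relative variance, $\mathsf{Var}[\Phat]/p^2$, by $(\log\Omega)^A$.

\begin{corollary}
\label{cor.long}
Suppose that A1 holds and all species are observed. There are $A$ and $\Omega_0$, which do not depend on $T$, such that for $\Omega\ge\Omega_0$ and any admissible input with $p>0$, a non-negative, unbiased estimator of $p$ with relative variance at most $e-1$ is available at an expected cost of $\mathcal{O}(T^2(\log\Omega)^{2A})$.
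\end{corollary}

\textbf{Proof}: Apply Theorem \ref{thm.main} with $T=1$ to each interval, average $\lceil T(\log\Omega)^A\rceil$ independent copies, and multiply the $T$ averages. The relative second moment is at most $(1+1/T)^T$. $\square$

The alive filter achieves about the same relative variance with $\mathfrak{s}\approx T$ \citep{SGL2026}, which requires $T\sum_t1/p_t$ simulations. Corollary \ref{cor.long} replaces both $1/p_t$ and the cost of a simulation with a power of $\log\Omega$.

\section{Tuning}
\label{sec.tune}

The parameters must be fixed in the order $\eta$, $\epsilon$, $\delta$, $M_0$, $A_0$, $K$, $q$. The first three are constants.

\subsection{Choice of $\eta$ and $\delta$}

Conditioning on an exponentially unlikely event can make other exponentially unlikely events typical. For example, the best explanation for a shortfall of predation might be that the predators almost died out and then recovered. The next result, proved in Appendix \ref{app.bridge}, limits how far this can go.

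\begin{proposition}
\label{prop.bridge}
Under A1 and A2 there is an $\eta>0$ such that, for each $\epsilon>0$, each sufficiently small $\delta$, and all admissible inputs with $p>0$,
\[
\Prob{\text{the skeleton of $N$ is not in }\cG_0\mid y_{1:T}}\le e^{-c\Omega}.
\]
Moreover, $\Prob{|N_T|>M\mid y_{1:T}}\le\exp(-M^c)$ for all $M\ge C\Omega$.
\end{proposition}

The reason is that a population can only decline through reactions whose hazards decline with it. Raising a nearly extinct population by $\gamma\Omega$ gains of order $\gamma\log(1/\gamma)\Omega$ in log-probability, and the rearrangement that achieves this loses only of order $\gamma\Omega$.

\subsection{Choice of $\epsilon$ and $K$}

Call a set \emph{tame} if it is defined by a first-order formula in polynomial inequalities that has a bounded number of real variables, and whose length, degrees and cost of construction are at most $\plg$. A function is tame if its graph is. The following is proved in Appendix \ref{app.window}.

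\begin{proposition}
\label{prop.window}
For each $\eta\in(0,1)$ there is an $\epsilon>0$ with the following properties. Fix $\delta\le\epsilon^2$, let $2\log_2\Omega\le K\le C\log\Omega$ and let $\theta\in[1/B,B]^r$. At the integer points $(x,m)$ of $\cW(\eta,\epsilon)$:
\begin{enumerate}
\item[(i)] Proposition \ref{prop.unbiased} applies, and $0\le\Qhat\le C\,Q^K(x,m)$.
\item[(ii)] $Q_\delta(x,m)\le(1+C\Omega^{d+r+1}2^{-K})\,Q^K(x,m)$.
\item[(iii)] $|\log Q^K(x,m)-\phi(\theta,x,m)|\le C$, where $\phi$ is a tame function on $[1/B,B]^r\times\cW(\eta,\epsilon)$ with $|\phi|\le C\Omega\log\Omega$. On any set where $(\Omega\theta,x,m)$ has bounded diameter, $\phi$ is within a bounded distance of an affine function of $(x,m)$.
\end{enumerate}
\end{proposition}

\subsection{Choice of $q$}

The score $\Phi(\mv):=\sum_l\phi(\theta,x^{l-1},m^l)$ gives the log-probability of a skeleton to within a constant. The dimension of a skeleton is fixed, but a grid search would still cost a power of $\Omega$. A Laplace approximation would not be reliable, since with outlying data $\Phi$ may have several peaks, or flat and curved ridges. Instead we use the fact that its level sets have low algebraic complexity.

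\begin{proposition}
\label{prop.lattice}
For each integer matrix $H$ with $D$ columns there is a $\rho$ with the following property. Let $b$ be an integer vector with $|b|\le C\Omega$, and let $\cG\subseteq\{n\in[0,C\Omega]^D:Hn=b\}$. Let $\Phi:\cG\to[-\Omega^2,\Omega^2]$ be tame, and within $C$ of an affine function on each subset of diameter at most $2\rho$. Let $\cG_0\subseteq\cG\cap\bZ^D$, and suppose that every non-negative real solution of $Hn=b$ within distance $\rho$ of $\cG_0$ lies in $\cG$. Then, at a cost of $\plg$, one can construct a number $p_*$ and a sub-probability mass function $q$ such that
\[
p_*\le C\sum_{n\in\cG\cap\bZ^D}e^{\Phi(n)}
\qquad\text{and}\qquad
e^{\Phi(n)}\le\plg\,p_*\,q(n)\quad\text{for all }n\in\cG_0 .
\]
Sampling from $q$ and evaluating $q$ each cost at most $\plg$.
\end{proposition}

Proposition \ref{prop.lattice} is proved in Appendix \ref{app.lattice}.

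\subsection{Proof of Theorem \ref{thm.main}}
\label{sec.proof}

Take $\eta$ from Proposition \ref{prop.bridge}, $\epsilon$ from Proposition \ref{prop.window}, and then $\delta\le\epsilon^2$ small enough for Proposition \ref{prop.bridge}. Take $M_0$ to be a multiple of $\Omega$ that exceeds $|\mv|$ on $\cG_0$ and is large enough for the tail bound in Proposition \ref{prop.bridge}.

There is an $A_0\ge1$, which does not depend on $K$, such that $p_j-p_{j-1}$ can be computed from $G_K$ at a cost of at most $M_j^{A_0}$. Indeed, the forward equations for $Q_t(x,m)$, $|m|\le M_j$, are triangular, so they can be solved recursively as combinations of polynomially many functions $t^ke^{-ht}$. Each $Q^K(x,m)$ requires only the polynomially many coefficients of $e^{\Omega G_K}$ with indices at most $(x,m)$. Each $p_j$ is a sum of polynomially many products of such numbers. Thus the expected cost of $\Phat_2$ is bounded. We set $K=\lceil(A_0+d+2r+3)\log_2\Omega\rceil$.

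The requirement that a skeleton reproduces the data has the form $H\mv=b$ for a fixed $H$. Proposition \ref{prop.window}(iii), and the margin between $\cW(2\eta,\epsilon/2)$ and $\cW(\eta,\epsilon)$, supply the other hypotheses of Proposition \ref{prop.lattice}, from which we take $q$. There are at most $\plg$ types in $G_K$, so $\Phat_1$ costs at most $\plg$.

Since $q>0$ on $\cG_0$, Proposition \ref{prop.unbiased} gives $\mathbb{E}[\Phat_1]=p_{-1}$. Also $\Phat_2\ge0$ and $\mathbb{E}[\Phat_2]=p-p_{-1}$, so $\Phat$ is unbiased. If $p=0$ there is nothing more to prove. Otherwise, \eqref{eqn.lower} gives $p_*\le Cp$, and so
\[
\Phat_1\le Ce^{\Phi(\mv)}/q(\mv)\le\plg\,p .
\]
Propositions \ref{prop.bridge} and \ref{prop.window}(ii) give
\[
p_0-p_{-1}\le(e^{-c\Omega}+C\Omega^{d+r+1}2^{-K})\,p,\qquad
p_j-p_{j-1}\le\exp(-M_{j-1}^c)\,p\quad(j\ge1).
\]
With our choice of $K$, it follows that
\begin{equation}
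\label{eqn.P2}
\Phat_2\le\Omega^{-r}p,
\end{equation}
which completes the proof. $\square$

\section{Consequences and scope}
\label{sec.cons}

\subsection{Exact posterior draws without a starting value}

An accurate likelihood estimator does not ensure that PMMH finds the main posterior mode. However, $\phi$ is tame in $\theta$ as well as in the skeleton, so Proposition \ref{prop.lattice} can propose both at once. This leads to a rejection sampler, which is described in Appendix \ref{app.post}.

\begin{theorem}
\label{thm.post}
In the setting of Theorem \ref{thm.main}, let the prior have a density, $\pi$, on $\Theta=[1/B,B]^r$ that is bounded away from zero and infinity and can be evaluated at unit cost. There is an algorithm which, for all large $\Omega$ and all admissible data of positive likelihood, returns an exact draw from the posterior for $\theta$ at an expected cost of at most $\plg$.
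\end{theorem}

The model need not fit the data, $\theta$ need not be identifiable, and the posterior need not be unimodal.

\subsection{Examples}

All four networks studied by \cite{SGL2026} satisfy A1 with $v=(1,\dots,1)^\top$. For the pure death process, with $w=1$,
\[
G(u,z)=u+uz\,e^{\theta\delta}(e^{\theta\delta}-1)/\delta .
\]
There are no composite types, and \eqref{eqn.F} reduces to the binomial formula. The dimerisation and Lotka--Volterra models with full observations are covered by Corollary \ref{cor.long}. When only the prey are observed, A2 holds with one prey birth and one predation. In the SEIR model with only deaths from disease observed, A2 holds with three births, two contacts and one progression to infectiousness, although the counts in the deer data are too small for our asymptotic regime.

\subsection{Small populations}

The lower bound on the concentrations cannot simply be dropped.

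\begin{proposition}
\label{prop.hard}
There is a network satisfying A1 with the following property. Take full observations, $T=1$ and $\theta=(1,\dots,1)$. If some estimator met the conclusions of Theorem \ref{thm.main} for all $x_0,y_1\in\{0,\dots,\Omega\}^d$, then a PSPACE-hard problem could be decided, with one-sided error, at an expected cost polynomial in the length of its input.
\end{proposition}

\textbf{Proof}: \cite{DHR2024} construct a fixed vector addition system with states for which reachability, with configurations given in binary, is PSPACE-hard. Introduce a species for each counter, control state and transition. Implement a transition by two reactions. The first converts its source state and the counter molecules that it removes into one transition molecule. The second converts that molecule into the target state and the counter molecules that it adds. The first does not increase the number of molecules and the second has order one, so A1 holds. Represent a configuration by its counters and a single control molecule. Then $p>0$ if and only if $y_1$ is reachable from $x_0$. Take $\Omega$ to be the larger of $\Omega_0$ and the largest count. If $p=0$ the estimator is zero, and if $p>0$ it is positive with probability at least $(\log\Omega)^{-A}$. Polynomially many runs distinguish the two cases. $\square$

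\section{Discussion}
\label{sec.disc}

For mass-action networks with abundant species, we have shown that exact inference need not pay for the rarity of the data, nor for the number of reactions that took place. The gain comes from using the form of the hazards, so the results do not extend to a general simulator, to which the Frankenfilter does apply.

These are complexity results, and we have not implemented the algorithms. Our proofs give large values of $A$ and $\Omega_0$, which grow with the size of the network and with $B$. With partial observations, and in Theorem \ref{thm.post}, they also grow with $T$. We have counted operations on real numbers rather than on bits, and we make no claim of superiority at populations of tens or hundreds.

The least practical component is the proposal of Proposition \ref{prop.lattice}, which is there to handle the worst case. Unbiasedness requires only that $q$ be positive on $\cG_0$, so a heavy-tailed proposal centred on a numerical maximiser of the score could be used instead, at the loss of the uniform guarantee. Algorithm \ref{alg.window} is elementary, and could also supply the weights for a particle filter on skeletons.

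Two questions seem natural. Can partial observations be handled at a cost that is polynomial in both $T$ and $\log\Omega$ for arbitrary data? And, given Proposition \ref{prop.hard}, which networks remain tractable for arbitrary data when some counts are small? An epidemic that starts from a single infective would be the first case to settle.

\appendix

\section{Proof of Proposition \ref{prop.cluster}}
\label{app.cluster}

We write the backward equation in terms of differential operators, in the manner of \cite{Doi1976}. We first pad the reactions with an inert species, as \cite{PD2025} do for forward simulation.

\textbf{A conserved weight}. Let $b\in\bN$ count inert molecules, and define the \emph{weight} $L:=|a|+w|m|+b$ and
\[
f(a,m,b):=e^{\delta\Lambda(L)}\delta^{-|m|}Q_\delta(a,m).
\]
With $b_i:=w+|\alpha_i|-|\beta_i|\ge0$, the map $(a,m,b)\mapsto(a+S_i,m-e_i,b+b_i)$ preserves $L$. The backward equation,
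$\partial_\delta Q_\delta(a,m)=\sum_ih_i(a)Q_\delta(a+S_i,m-e_i)-h_0(a)Q_\delta(a,m)$,
therefore becomes
\begin{equation}
\label{eqn.back}
(\delta\partial_\delta+|m|)f=\delta\{\Lambda(L)-h_0(a)\}f+\sum_{i:m_i\ge1}h_i(a)f(a+S_i,m-e_i,b+b_i).
\end{equation}
In this appendix, let $\xi=(u,z,\zeta)$ and
\[
F=e^{\Omega G}=\sum_{a,m,b}f(a,m,b)\frac{(\Omega u)^a}{a!}z^m\frac{(\Omega\zeta)^b}{b!};
\]
setting $\zeta=0$ recovers \eqref{eqn.F}. Write $\sD=\Omega^{-1}\partial$. The operator $\mathsf{O}:=\delta\partial_\delta+\sum_iz_i\partial_{z_i}$ multiplies a monomial by its order, and $\mathsf{L}:=\sum_ju_j\sD_{u_j}+w\sum_iz_i\sD_{z_i}+\zeta\sD_\zeta$ multiplies it by $L/\Omega$. Equation \eqref{eqn.back} reads
\begin{equation}
\label{eqn.op}
\mathsf{O}F=\Omega\sum_i\theta_i\Big\{\delta\big(\mathsf{L}^{|\alpha_i|}-u^{\alpha_i}\sD_u^{\alpha_i}\big)+z_iu^{\alpha_i}\sD_u^{\beta_i}\sD_\zeta^{b_i}\Big\}F .
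\end{equation}

\textbf{Positivity}. Using $\sD_k\xi_k=\xi_k\sD_k+1/\Omega$, expand $\mathsf{L}^{|\alpha_i|}$ as a combination of operators $\xi^\gamma\sD^\gamma$. The coefficients are non-negative and bounded uniformly in $\Omega$, and that of $u^{\alpha_i}\sD_u^{\alpha_i}$ is $|\alpha_i|!/\alpha_i!\ge1$. The operator in braces is therefore a combination, with bounded non-negative coefficients, of terms $\delta\xi^\gamma\sD^\gamma$ and of its final term. Each of these contains between $1$ and $s$ derivatives, preserves the weight, and raises the order by one. Now divide \eqref{eqn.op} by $\Omega F$. The left side becomes $\mathsf{O}G$, and on the right we use
\begin{equation}
\label{eqn.faa}
F^{-1}\sD^\gamma F=\sum_{\mathcal{P}}\prod_{I\in\mathcal{P}}\Omega^{1-|I|}\partial^IG,
\end{equation}
where $\mathcal{P}$ ranges over the partitions of the $|\gamma|$ derivatives into blocks.

The part of $G$ of order zero is $\sum_ju_j+\zeta$. For $o\ge1$, we have expressed $o$ times the part of order $o$ as a non-negative combination of products of $j\le s$ differentiated terms of $G$. The orders of these terms sum to $o-1$, their weights sum to the weight of the result, and the product is multiplied by one $\theta_i$. By induction, the coefficients of order $o$ are homogeneous polynomials in $\theta$ of degree $o$ with non-negative coefficients, and the weights are at most $1+(s-1)o$. Up to order $K$, the recursion manipulates polynomials of degree $\mathcal{O}(K)$ in a fixed number of variables. This proves (i), and the cases $o=0$ and $o=1$ give (ii).

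\textbf{Growth}. Let $\sigma_o$ be $o+1$ times the sum of the terms of order $o$ and weight at most $U\Omega$, evaluated at $u_j=\zeta=U$ and $z_i=\delta=1$. Such terms arise only from terms of weight at most $U\Omega$. On a monomial of order $o'$ and weight $L\le U\Omega$, the operator $\Omega^{1-|I|}\xi^I\partial^I$ acts as multiplication by at most
\[
\Omega^{1-|I|}L^{|I|}\le U^sL\le U^ss(o'+1).
\]
After the factors $\xi^I$ have been inserted in \eqref{eqn.faa}, the remaining power of $\xi$ evaluates to $1$ or $U^{-w}$. Since $(o+1)/o\le2$, we obtain
\[
\sigma_0=(d+1)U,\qquad
\sigma_o\le C\sum_{j=1}^s~\sum_{o_1+\dots+o_j=o-1}\sigma_{o_1}\cdots\sigma_{o_j}.
\]
The partial sums $\Sigma_n=\sum_{o\le n}\sigma_ot^o$ thus satisfy $\Sigma_n\le\sigma_0+Ct\sum_{j=1}^s\Sigma_{n-1}^j$. Choose $t>0$ with $Ct\sum_{j=1}^s(2\sigma_0)^j\le\sigma_0$. By induction $\Sigma_n\le2\sigma_0$ for all $n$, so $\sigma_o\le2\sigma_0t^{-o}$, which gives (iii). $\square$

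\section{Proof of Proposition \ref{prop.bridge}}
\label{app.bridge}

For a path with events of types $i(e)$ at times $t_e$, let
\[
W:=\exp\Big\{-\int h_0(X_t)\,\mathsf{d}t\Big\}\prod_e\frac{h_{i(e)}(X_{t_e-})}{\Omega},
\]
with $W=0$ if the path leaves $\bN^d$. Labelling the events in a unit interval gives
\begin{equation}
\label{eqn.density}
Q_1(x,m)=\frac{\Omega^{|m|}}{m!}\int_{[0,1]^{|m|}}W .
\end{equation}

\subsection{The number of reactions}

By A1, only reactions of order at most one increase $v^\top X$. After $n$ of these have occurred, their total hazard is at most $C(\Omega+n)$. Their number is therefore dominated by a Yule process started from $\Omega$ individuals, whose size at time $T$ is a sum of $\Omega$ independent geometric variables. For $\ell\ge C$, this exceeds $\ell\Omega$ with probability at most $e^{-c\ell\Omega}$. Until it does, $h_0\le C\ell^s\Omega$, so a Poisson tail bound gives
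\begin{equation}
\label{eqn.tail}
\Prob{|N_T|>C\ell^s\Omega}\le2e^{-c\ell\Omega}.
\end{equation}

Next, we show that $p>0$ implies $p\ge e^{-C\Omega}$. Let $S^*$ comprise the rows of $S$ for the observed species. If $S^*m=b$ has a solution in $\bN^r$, then it has one with $|m|\le C|b|$. To see this, note that the non-negative integer solutions $(m,b^+,b^-)$ of $S^*m=b^+-b^-$ form a finitely generated monoid, by Gordan's lemma. Decompose the given solution and discard the generators with $b^+=b^-=0$; at most $|b|$ remain. We can thus find counts $m_1,\dots,m_T$ for the unit intervals that reproduce the data and have $|m_t|\le C\Omega$. After adding $\lceil C\Omega\rceil m^+$ to $m_1$, every species lies in $[\Omega/B,C\Omega]$ at every integer time. If the event times in an interval are independent and uniform then, by the Dvoretzky--Kiefer--Wolfowitz inequality, the path stays within $\Omega/(2B)$ of a straight line with probability at least $1/2$. In that case $W\ge e^{-C\Omega}$. Since $m_t!\le(C\Omega)^{|m_t|}$, \eqref{eqn.density} proves the claim.

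Dividing \eqref{eqn.tail} by $p$ proves the last statement of the proposition. It also provides a constant $C_N$ with $\Prob{|N_T|>C_N\Omega\mid y_{1:T}}\le e^{-\Omega}$. Whilst $|N_t|\le C_N\Omega$, both $|X_t|$ and $h_0(X_t)$ are at most $C\Omega$. So, for any $\epsilon'>0$, the probability that $|N_T|\le C_N\Omega$ and a given interval of length $\tau$ contains more than $\epsilon'\Omega$ events is at most $(C\tau/\epsilon')^{\epsilon'\Omega}$. For small enough $\tau=\tau(\epsilon')$, therefore,
\begin{equation}
\label{eqn.short}
\Prob{\text{the interval contains more than $\epsilon'\Omega$ events}\mid y_{1:T}}\le2e^{-\Omega}.
\end{equation}
This deals with the choice of $\delta$. It remains to show that, given $y_{1:T}$, every species stays above a fixed multiple of $\Omega$ on $[0,T]$, except with probability $e^{-c\Omega}$.

\subsection{Lifting a path}

\begin{lemma}
\label{lem.lift}
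Fix $C_1\ge1$. Let $X$ be a path of duration at most $T$ with $W(X)>0$. Suppose that it starts in $[\Omega/C_1,C_1\Omega]^d$, has at most $C_1\Omega$ events, and that species $j_0$ falls to $\gamma\Omega$ or below. Form $X'$ by deleting at most $C_1\gamma\Omega$ events and inserting at most $C_1\gamma\Omega$ events, in such a way that:
\begin{enumerate}
\item[(a)] every component of $X'$ is at least $\Omega/C_1$ just before each inserted event;
\item[(b)] whenever $X_j\le\Omega/C_1$ we have $X'_j\ge X_j$, and $X'_j\ge X_j+\gamma\Omega/C_1$ if $j=j_0$.
\end{enumerate}
Then, for each sufficiently small $\gamma$ and all large $\Omega$,
\[
W(X')/W(X)\ge\Gamma:=\exp[\gamma\Omega\{c\log(1/\gamma)-C\}],
\]
where $c$ and $C$ depend on $C_1$ but not on $\gamma$.
\end{lemma}

\textbf{Proof}: At all times $|X'-X|\le C\gamma\Omega$, so $X'$ stays in $\bN^d$ by (b), and $\int h_0$ changes by at most $C\gamma\Omega$. A deleted event removes a factor of at most $C$ from $W$ and, by (a), an inserted event contributes a factor of at least $c$. The hazards of the retained events involve at most $C\Omega$ factors of the form $X_j-k$, with $0\le k<s$. Such a factor does not decrease if $X_j\le\Omega/C_1$, and otherwise it is multiplied by at least $1-C\gamma$. Together, these changes reduce $\log W$ by at most $C\gamma\Omega$.

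Now consider each $k\ge1$ with $\gamma\Omega+ks\le\Omega/C_1$. The first event that takes $X_{j_0}$ to $\gamma\Omega+(k-1)s$ or below starts from a value in $(\gamma\Omega+(k-1)s,\gamma\Omega+ks]$. These events are distinct, and each has $X_{j_0}$ as a factor of its hazard. If it is retained then, by (b), the logarithm of that factor increases by at least
\[
\log\Big\{1+\frac{\gamma\Omega}{C_1(\gamma\Omega+ks)}\Big\}.
\]
These quantities sum to at least $\gamma\Omega\{c\log(1/\gamma)-C\}$. Each is less than $1$, so omitting the deleted events loses at most a further $C_1\gamma\Omega$. $\square$

\subsection{Hidden species}

By \eqref{eqn.short}, there is a $\tau<1$ such that we may restrict attention to paths with $|N_T|\le C_N\Omega$ and with every species at least $\Omega/(2B)$ on $[0,\tau]$. Let $E$ be the set of such paths that reproduce the data and on which some hidden species falls to $\gamma\Omega$ or below.

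Take a path in $E$ and insert the events $n=\lceil\gamma\Omega\rceil m^+$ at any times in $[0,\tau]$. For small $\gamma$, every species remains above $\Omega/(4B)$ on $[0,\tau]$. After time $\tau$, the observed species are unchanged and each hidden species has been raised by at least $\gamma\Omega$. Lemma \ref{lem.lift} therefore applies with a $C_1$ that does not depend on $\gamma$. By \eqref{eqn.density}, for any counts $m_1,\dots,m_T$ in the unit intervals,
\[
\Prob{m_1+n,m_2,\dots,m_T}\ge\frac{(\tau\Omega)^{|n|}m_1!}{(m_1+n)!}\,\Gamma\,\Prob{E,m_1,m_2,\dots,m_T}.
\]
When $|m_1|\le C_N\Omega$ the fraction is at least $e^{-C\gamma\Omega}$. The new counts also reproduce the data, so summing gives $p\ge e^{-C\gamma\Omega}\Gamma\,\Prob{E}$. We can thus fix $\gamma=\gamma_1\le1/B$ with $\Prob{E|y_{1:T}}\le e^{-\gamma_1\Omega}$. If there are no hidden species, we simply take $\gamma_1=1/B$.

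\subsection{All species between observation times}

We may now condition on counts $m_1,\dots,m_T$ whose total is at most $C_N\Omega$ and for which every species is at least $\gamma_1\Omega$ at the integer times. Consider one interval, relabelled as $[0,1]$, with counts $m$ and end points $x$ and $x'$. Its event times have a density proportional to $W$. By \eqref{eqn.short}, there is a new $\tau<1$ such that we need only bound the probability of the set, $E$, of time vectors for which $W>0$, every species is at least $\gamma_1\Omega/2$ on $[0,\tau]$, and some species later falls to $\gamma\Omega$ or below.

Take a point of $E$. Independently for each event, with probability $\gamma$, move it to a uniform time in $[0,\tau]$. The resulting path satisfies, componentwise,
\[
\Expect{X'_t}=(1-\gamma)X_t+\gamma\{x+\min(t/\tau,1)(x'-x)\}\ge(1-\gamma)X_t+\gamma\gamma_1\Omega .
\]
Each of its reaction counts is increasing in $t$, and at each $t$ is a sum of at most $C_N\Omega$ independent indicators. Apply Chebyshev's inequality on a grid of $\mathcal{O}(\gamma^{-2})$ times, between which the expected counts increase by at most a small multiple of $\gamma^2\Omega$, and to the number of events moved. For large $\Omega$, with probability at least $1/2$, at most $2C_N\gamma\Omega$ events are moved and $X'$ stays within $\gamma^2\Omega$ of its expectation. In that case, if $\gamma\le\gamma_1/4$, every species is at least $\gamma_1\Omega/4$ on $[0,\tau]$, and $X'_j\ge X_j+\gamma\gamma_1\Omega/2$ whenever $X_j\le\gamma_1\Omega/4$. So Lemma \ref{lem.lift} applies, again with $C_1$ independent of $\gamma$.

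The random relocation maps Lebesgue measure on $[0,1]^{|m|}$ to a measure whose density is at most $(1+\gamma/\tau)^{|m|}$. Hence
\[
\frac{\Gamma}{2}\int_EW\le\int_E\Expect{W(X')}\le e^{C_N\gamma\Omega/\tau}\int_{[0,1]^{|m|}}W .
\]
For a small fixed $\gamma$, the conditional probability of $E$ is therefore at most $2e^{-\gamma\Omega}$. We finish by taking $\eta\le\gamma/2$ so small that $|N_T|\le C_N\Omega$ implies $\sup_{t\le T}|X_t|\le\Omega/(2\eta)$. This choice does not involve $\epsilon$ or $\delta$. $\square$

\section{Proof of Proposition \ref{prop.window}}
\label{app.window}

Until the final step, constants do not depend on $\epsilon$, $\delta$ or $K$, and we take $\epsilon$ as small as is needed.

\textbf{Bounds on $R$}. Apply Proposition \ref{prop.cluster}(iii) with $2B$ in place of $B$ and $U=6d/\eta+wr$. Then $|x|+w|m|\le U\Omega$ on $\cW(\eta,\epsilon)$, and every term of $G_K$ also has weight at most $U\Omega$. Allow $\theta$ to be complex, within $1/(2B)$ of $[1/B,B]^r$, and allow $\lambda$ to be complex with
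\[
\eta/8\le|\lambda_j|\le3/\eta\quad(j\le d),\qquad|\lambda_{d+i}|\le3\epsilon\quad(i\le r).
\]
By Proposition \ref{prop.cluster}, $c_j=1+\mathcal{O}(\delta)$ and $c_{d+i}=\theta_i+\mathcal{O}(\delta)$. Thus $\eta/16\le|u_j|\le U$, and $|z_i|\le C_2\epsilon$ for some $C_2\ge1$. We take $\kappa\ge1$ and $\kappa C_2\epsilon\le1/2$. A composite term has $k\ge1$ or $|m|\ge2$, and $\delta\le\epsilon^2$, so
\[
|R|\le\sum_{o\ge1}\kappa^{o+1}(C_2\epsilon)^{\max(o,2)}\le C\epsilon^2 .
\]
On the real box $\cB:=[\eta/4,2/\eta]^d\times[0,2\epsilon]^r$, Cauchy's estimates give
\begin{equation}
\label{eqn.cauchy}
|\partial_kR|\le C\epsilon,\qquad
|\partial_k\partial_lR|\le\begin{cases}C\epsilon,&k\le d,\\ C,&k>d.\end{cases}
\end{equation}
They also bound the $\theta$-derivatives of $R$, $\partial_kR$ and $\log c_k$.

\textbf{The tilt}. On $\cW(\eta,\epsilon)$ we have $\nu/\Omega\in[\eta/2,1/\eta]^d\times[0,\epsilon]^r$. By \eqref{eqn.cauchy}, $|\partial_kR|\le1/2$, so $\Psi$ maps $\cB$ into itself, and all of its partial derivatives are at most $C\epsilon$ in modulus. It is therefore a contraction with a factor of at most $1/2$, and its fixed point, $\lambda^*$, is a Lipschitz function of $(\theta,\nu/\Omega)$. Let $\lambda$ be either $\lambda^*$ or the $K$th iterate, and set $\mu_k=\Omega\lambda_k$. Then $2\nu_k/3\le\mu_k\le2\nu_k$, so Proposition \ref{prop.unbiased} applies. Also,
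\begin{align*}
|\mu_k+\Expect{Y_k}-\nu_k|&=|\mu_k(1+\partial_kR)-\nu_k|\le C\Omega2^{-K}\le1/4,\\
\Var{Y_k}&=\mu_k(\partial_kR+\lambda_k\partial_k^2R)\le C\epsilon\mu_k .
\end{align*}

\textbf{Part (i)}. If $\nu_k=0$ then $\mu_k=Y_k=0$ and the $k$th Poisson factor is $1$. Otherwise $\mu_k\ge2/3$. For such means, $\Po(j;\mu_k)\le C\mu_k^{-1/2}$ for every integer $j$, and $\Po(j;\mu_k)\ge c\mu_k^{-1/2}$ if $|j-\mu_k|\le\sqrt{\mu_k}/2+1/4$. By Chebyshev's inequality, with probability at least $1/2$ every $j=\nu_k-Y_k$ lies in this range. Hence, with
\[
\overline{Q}:=Z\lambda^{-\nu}e^{\Omega\{|\lambda|+R(\lambda)\}}\prod_k(1+\nu_k)^{-1/2},
\]
we have $\Qhat\le C\overline{Q}$ and $c\overline{Q}\le Q^K\le C\overline{Q}$. This proves (i).

\textbf{Part (ii)}. Only terms of $G$ of weight at most $U\Omega$ can contribute to $Q_\delta(x,m)$. Let $G'$ be the sum of those that are omitted from $G_K$. At the point $\xi$ that corresponds to $\lambda$,
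\[
G'\le\sum_{o>K}\kappa^{o+1}(C_2\epsilon)^o\le\kappa2^{-K}.
\]
The series $e^{\Omega G_K}(e^{\Omega G'}-1)$ has non-negative coefficients, so any one of its terms is at most its sum. Thus
\[
Q_\delta-Q^K\le Z\lambda^{-\nu}e^{\Omega\{|\lambda|+R(\lambda)\}}\big(e^{\kappa\Omega2^{-K}}-1\big)\le C\Omega^{d+r+1}2^{-K}Q^K .
\]

\textbf{Part (iii)}. Let $\psi(t)=\log(1+t)-t/(1+t)$, and extend factorials to real arguments by the gamma function. Substituting $\lambda^*=\Psi(\lambda^*)$ into $\overline{Q}$ and using Stirling's formula shows that $\log Q^K$ is within $C$ of
\[
\phi_0:=\log Z+\sum_k(\nu_k\log\Omega-\log\nu_k!)+\Omega R(\lambda^*)+\sum_k\nu_k\psi(\partial_kR(\lambda^*)).
\]
This is $\mathcal{O}(\Omega\log\Omega)$. It is the sum of a linear function of $(x,m)$, log-factorials of non-negative linear functions of $(x,m)$, and terms that are $C$-Lipschitz in $(\Omega\theta,x,m)$. The second derivative of $\log t!$ is bounded on $t\ge0$, so $\phi_0$ has the required affine approximations.

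To obtain $\phi$, replace $\log t!$ with $(t+\frac12)\log(1+t)-t$. Every logarithm of a variable quantity then has an argument in $[c,C\Omega]$ and a multiplier of at most $C\Omega$. On each of $\mathcal{O}(\log\Omega)$ dyadic intervals, replace the logarithm with a Taylor polynomial of degree $\mathcal{O}(\log\Omega)$ whose error is at most $1/\Omega$. Then $|\phi-\phi_0|\le C$. The function $R$ is rational in $(\theta,\lambda)$, with degree polynomial in $K$, and $\lambda^*$ is the unique solution in $\cB$ of $\lambda=\Psi(\lambda)$. Introducing one variable for each component of $\lambda^*$ and each logarithm shows that $\phi$ is tame. $\square$

\section{Proof of Proposition \ref{prop.lattice}}
\label{app.lattice}

We use quantifier elimination in the following form \citep{Renegar1992,BPR2006}. If the number of variables is fixed, a first-order formula over the reals whose length and degrees are at most $n$ can be converted, using $n^{\mathcal{O}(1)}$ arithmetic operations and comparisons, into an equivalent quantifier-free formula whose length and degrees are $n^{\mathcal{O}(1)}$. Thus we can test whether a tame set is empty, and a tame set meets each coordinate line in at most $\plg$ intervals. For a tame subset of $[-C\Omega,C\Omega]$, Sturm sequences and bisection identify the range of integers in each interval at a cost of $\plg$.

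\begin{lemma}
\label{lem.cover}
For a tame $\cA\subseteq[-C\Omega,C\Omega]^k$, there are a number $V(\cA)\le\mathrm{vol}(\cA)$ and a sub-probability mass function $q_{\cA}$ such that
\[
\plg\,V(\cA)\,q_{\cA}(n)\ge1\quad\text{for all $n\in\bZ^k$ with }n+[0,1]^k\subseteq\cA .
\]
Computing $V(\cA)$, and sampling or evaluating $q_{\cA}$, each cost at most $\plg$.
\end{lemma}

\textbf{Proof}: Let $\ell_1,\dots,\ell_k$ be powers of two between $1$ and $2C\Omega$. Set $\cA_k=\cA$, and let $\cA_{i-1}$ comprise the points of $\bR^{i-1}$ over which the fibre of $\cA_i$ contains a closed interval of length $\ell_i$. These sets are tame. If $\cA_0\subseteq\bR^0$ is non-empty then $\mathrm{vol}(\cA)\ge\prod_i\ell_i$, by Fubini's theorem. Let $V(\cA)$ be the largest such product, or zero if there is none. To sample from $q_{\cA}$, choose $\ell_{1:k}$ uniformly from its $\plg$ possibilities. Then, for $i=1,\dots,k$, choose $n_i$ uniformly among the integers with $n_{1:i}+[0,1]^i\subseteq\cA_i$, failing if there are none. To evaluate $q_{\cA}$, sum over $\ell_{1:k}$.

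Now suppose that $n+[0,1]^k\subseteq\cA$. For $i=k,\dots,1$ in turn, let $\ell_i$ be the largest power of two for which $n_{1:i-1}+[0,1]^{i-1}\subseteq\cA_{i-1}$; by induction, $\ell_i=1$ qualifies. In particular, $\cA_0$ is non-empty. By maximality, over some point of $n_{1:i-1}+[0,1]^{i-1}$ the fibre of $\cA_i$ contains no closed interval of length $2\ell_i$. That fibre has at most $\plg$ components, and it contains every integer that is eligible at step $i$. There are therefore at most $\plg\ell_i$ such integers, and $1/q_{\cA}(n)\le\plg\prod_i\ell_i\le\plg V(\cA)$. $\square$

\textbf{Strata}. For each $I\subseteq\{1,\dots,D\}$, let the columns of $E_I$ be a basis of the lattice $\{n\in\bZ^D:Hn=0,\,n_I=0\}$, and denote their number by $k$. Choose an integer $\rho$ such that every $E_I$ maps $[-2,2]^k$ into $[-\rho,\rho]^D$. A \emph{stratum} is a choice of $I$ together with values in $\{0,\dots,\rho\}$ for the coordinates in $I$, so there are boundedly many. In a stratum, the integer solutions of $Hn=b$, if there are any, form a set $n_0+E_I\bZ^k$. We find an $n_0$ with $|n_0|\le C\Omega$ from the Smith normal form of a fixed matrix.

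\textbf{Construction}. For a stratum and an integer $j$, consider the tame set
\[
\cA=\big\{t\in\bR^k:~n_0+E_I(t+[-1,1]^k)\subseteq\cG,~~\Phi(n_0+E_It)\ge j\big\},
\]
which lies in $[-C\Omega,C\Omega]^k$; if $k=0$, a point has volume $1$. Each $t\in\cA$ belongs to a unit cube with integer vertices that is mapped into $\cG$. Since $\Phi$ is nearly affine on this cube, $\Phi\ge j-C$ at one of the vertices. Hence, if $\cA$ is non-empty,
\begin{equation}
\label{eqn.vol}
e^j\max\{1,\mathrm{vol}(\cA)\}\le C\sum_{n\in\cG\cap\bZ^D}e^{\Phi(n)} .
\end{equation}
Find by bisection the largest $j=j_*$ for which $\cA$ is non-empty in some stratum. (If there is none then, as the next step shows, $\cG_0$ is empty, and we take $p_*=0$ and $q=0$.) Apply Lemma \ref{lem.cover} to each of the $2^k$ coordinate reflections of $\cA$, for every stratum and every integer $j$ between $j_*-D\log\Omega$ and $j_*$. Let $p_*$ be the largest of $e^{j_*}$ and the resulting numbers $e^jV$. By \eqref{eqn.vol}, $p_*$ satisfies the stated bound. Map the resulting mass functions back to $\bZ^D$, and let $q$ be the equal mixture of these and the uniform distribution on $[0,C\Omega]^D\cap\bZ^D$. The mixture has at most $\plg$ components.

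\textbf{The lower bound on $q$}. Given $n\in\cG_0$, take the stratum with $I=\{i:n_i\le\rho\}$ that contains $n$, and write $n=n_0+E_It$. The image of $t+[-2,2]^k$ is non-negative and within $\rho$ of $n$, so it lies in $\cG$, and on it $\Phi$ is within $C$ of an affine function. Among the $2^k$ unit cubes with a vertex at $t$, choose one on which that affine function is minimised at $t$. This cube lies in $\cA$ for $j=\lfloor\Phi(n)-2C\rfloor$, and so $j\le j_*$. If $j\ge j_*-D\log\Omega$, then Lemma \ref{lem.cover}, for the appropriate reflection, gives $e^j\le\plg p_*q(n)$. Otherwise $e^j\le\Omega^{-D}p_*$, and the uniform component of $q$ gives the same bound. $\square$

\section{Proof of Theorem \ref{thm.post}}
\label{app.post}

Use the tuning of Section \ref{sec.proof} with $2B$ in place of $B$, and make the dependence on $\theta$ explicit. That section shows that $p(\theta)$ is within a constant factor of $\sum_{\mv\in\cG_0}e^{\Phi(\theta,\mv)}$. By Proposition \ref{prop.window}(iii), moving $\theta$ by $\mathcal{O}(1/\Omega)$ changes $e^{\Phi}$, and hence $p(\theta)$, by a bounded factor.

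Apply Proposition \ref{prop.lattice} in the coordinates $(\Omega\theta,\mv)$, padding $H$ with columns of zeros. For the outer set, take the pairs with $\mv\in\cG$ and $\theta$ within $(\rho+1)/\Omega$ of $\Theta$. For the inner set, take the pairs with $\mv\in\cG_0$ and with $\theta=\theta^\circ$ a point of $\Omega^{-1}\bZ^r$ whose cell, $\theta^\circ+[0,1/\Omega)^r$, meets $\Theta$. We obtain $q$ and $p_*$ with
\[
p_*\le C\,\Omega^r\int_\Theta\pi(\theta)p(\theta)\,\mathsf{d}\theta,
\qquad
e^{\Phi(\theta^\circ,\mv)}\le\plg p_*\,q(\theta^\circ,\mv)
\]
on the inner set. Summing the second bound over $\mv$ gives $p(\theta)\le\plg p_*$ on $\Theta$. Set $\overline{p}=(\log\Omega)^{C'}p_*$ for a sufficiently large constant $C'$. Each trial of the sampler uses one of the following two branches, chosen with equal probability.
\begin{enumerate}
\item Sample $(\theta^\circ,\mv)\sim q$, and reject unless it is in the inner set. Sample $\theta$ uniformly in the cell of $\theta^\circ$, and run Algorithm \ref{alg.window} at $\theta$ for each window. Accept $\theta$ with probability $\pi(\theta)\prod_l\Qhat_l/\{q(\theta^\circ,\mv)\,\overline{p}\}$, where $\pi=0$ outside $\Theta$.
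\item Sample $\theta$ uniformly in $\Theta$, and generate $\Phat_2$ at $\theta$ as in Algorithm \ref{alg.full}. Accept $\theta$ with probability $\mathrm{vol}(\Theta)\,\Omega^r\pi(\theta)\Phat_2/\overline{p}$.
\end{enumerate}
These probabilities are at most one, by Proposition \ref{prop.window} and \eqref{eqn.P2} respectively. The value accepted in a trial has the sub-probability density
\[
\frac{\Omega^r\pi(\theta)}{2\overline{p}}\big[p_{-1}(\theta)+\{p(\theta)-p_{-1}(\theta)\}\big]=\frac{\Omega^r}{2\overline{p}}\,\pi(\theta)p(\theta).
\]
This is proportional to the posterior, and its total mass is at least $1/\plg$. The trials are independent and each has an expected cost of at most $\plg$, so the result follows from Wald's identity. $\square$

\end{document}
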